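# The Split Feasibility Problem and the Memory Its Projection Algorithms Need

Claude

*Autonomous unpublished manuscript*

Memory gradient methods for the split feasibility problem in $\mathbb R^N$ reuse earlier iterates. We study all methods that store $m$ points and form new points from them and from the gradients or halfspace normals they receive. We ask when such a method can converge linearly at a rate depending only on $N$. With exact projections and exact arithmetic, three points suffice, with a constant exponential in $N$. With arbitrary separating halfspaces, exactly $N$ points are needed. Our main result concerns residuals that carry a worst-case relative error $\gamma>0$. For $\kappa\ge e^4$, $\gamma\le1/\kappa$ and $N\ge3(m+1)\ln^2\kappa\,\ln(1/\gamma)$, there is a linear system with condition number at most $\kappa$ on which every such method can be held to the rate $\exp(-410k/\kappa)$, however its coefficients are chosen. For small $\gamma$, two points already attain this order.

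## 1. Introduction

Let $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ be closed convex sets, and let $A$ be a real $M\times N$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point
$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1}$$
In image reconstruction, $x$ is the image, $A$ models the scanner, and $Q$ encodes the measurements. There $N$ is large and $A$ is badly conditioned, so both the number of iterations and the number of stored images matter.

Byrne's CQ algorithm [2] solves (1) by projections onto $C$ and $Q$. Yang [3] replaced the sets by halfspaces, and López et al. [4] removed $\|A\|$ from the step size. These methods keep one point. Qu and Liu [5] kept two, proved convergence with exact projections and with halfspaces, and argued that the added memory speeds up convergence. This raises the question of how much speed a given memory can buy.

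The classical lower bounds [6] do not answer it, because they need the dimension to be at least the number of iterations. In a fixed dimension, the ellipsoid method converges linearly without any error bound, but it stores a matrix. For linear equations, the conjugate gradient method terminates while storing only a few vectors.

Woodworth and Srebro [7] posed the corresponding question with memory counted in bits. Lower bounds in that model appear in [8, 9] for nonsmooth objectives and in [10, 11] for separation oracles. Low-memory algorithms that use coordinates appear in [12]. Lower bounds for particular finite-memory subspace methods are given in [13].

For linear equations, Greenbaum [14] showed that rounding makes conjugate gradients behave as if each eigenvalue were spread over a tiny interval. Musco, Musco and Sidford [15] showed that polynomial approximation on such intervals can require a degree that is a positive power of the condition number. Their result limits that analysis of one algorithm, and leaves open whether another short recurrence could do better.

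In this paper we treat all methods that store $m$ points and move only along stored or received directions (Definition 2). We call a method *uniformly linear* if it reaches accuracy $\varepsilon$ from distance $R$ in $O(\ln(2R/\varepsilon))$ calls, with a constant independent of $A$, $C$ and $Q$. The results are as follows.

1. With exact projections and exact arithmetic, there is a uniformly linear method with three stored points (Theorem 7).
2. With arbitrary separating halfspaces, $N$ points give a uniformly linear method. With $N-1$ points, the worst case is exactly the same as with one (Theorem 10).
3. With any fixed worst-case relative error in the residual, uniform linear convergence needs more than $N/2-1$ points, even for linear equations. If $N/m$ exceeds a polylogarithmic factor in the condition number and the inverse error, memory cannot improve the order of the two-point rate (Theorem 12).

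To our knowledge, the third result is the first lower bound for all limited-memory Krylov-type methods that survives arbitrarily high finite precision.

Section 2 defines the class of methods. Sections 3, 4 and 5 treat exact projections, halfspaces and nearly exact projections, respectively. Section 6 states the limits of the results.

## 2. Preliminaries

We assume that the solution set $\Gamma$ of (1) contains a point $x^*$ with $\|x^*\|\le R$, that the starting point is $0$, and that $0<\varepsilon\le R$. After scaling $A$ and $Q$ by any upper bound on the norm, we also assume $\|A\|\le1$. Put
$$r(x)=\big(\operatorname{dist}(x,C)^2+\operatorname{dist}(Ax,Q)^2\big)^{1/2},\qquad G(x)=(I-P_C)x+A^T(I-P_Q)Ax .$$
Then $G$ is the gradient of $r^2/2$.

**Lemma 1.** *The map $G$ is $2$-Lipschitz and vanishes on $\Gamma$, the function $r$ is $\sqrt2$-Lipschitz, and $\langle G(x),x-x^*\rangle\ge r(x)^2$.*

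*Proof.* For a nonempty closed convex set $\Omega$, the map $I-P_\Omega$ is nonexpansive, and $\langle u-P_\Omega u,u-z\rangle\ge\|u-P_\Omega u\|^2$ for $z\in\Omega$. Apply these facts to $C$ and $Q$. ∎

**Definition 2.** A *method with memory $m$* stores at most $m$ points. Their affine hull after $k$ calls is denoted by $S_k$, with $S_0=\{0\}$. In the next call, the method chooses $x^k\in S_k$ and receives a vector $g^k$, called the *answer*, and possibly some scalars. It then stores at most $m$ points of $S_k+\mathbb Rg^k$. Its output lies in the last $S_k$. Scalars may be stored without limit.

The method is *coordinate-free* if it computes its coefficients from the input parameters, the received scalars, and inner products among the current answer and differences of stored points.

**Remark 3.** Both algorithms of [5], started from $x^0=x^1$, have memory $2$ when the directions for $C$ and $Q$ are counted as separate answers. Multistep inertial methods, nonlinear conjugate gradients, L-BFGS with a scalar initial matrix, and Anderson acceleration also fit the definition, with $m$ of the order of their window length.

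Our algorithms are coordinate-free. Our lower bounds allow arbitrary coefficients, including random ones and ones chosen with knowledge of $x^*$.

We use the ellipsoid method in its standard form. For the ellipsoid $\{u:\langle B^{-1}(u-z),u-z\rangle\le1\}$ in $\mathbb R^n$, $n\ge2$, a *cut with $g\ne0$* is the update
$$z^+=z-\frac{Bg}{(n+1)\sqrt{g^TBg}},\qquad B^+=\frac{n^2}{n^2-1}\Big(B-\frac2{n+1}\frac{Bgg^TB}{g^TBg}\Big). \tag{2}$$
For $n=1$ it is bisection.

**Lemma 4** (see [16]). *The new ellipsoid contains all points $u$ of the old one with $\langle g,u-z\rangle\le0$, and the ratio of the volumes is at most $e^{-1/(2n+2)}$. Hence, if the initial ellipsoid is a ball of radius $R_0$ containing the ball of radius $\rho$ about $z^*$, and every cut satisfies $\langle g,z-z^*\rangle\ge\rho\|g\|$, there are at most $2n(n+1)\ln(R_0/\rho)$ cuts.*

## 3. The Algorithm with Exact Projections and Its Convergence

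In this section a call at $x$ returns $G(x)$ and $r(x)$ exactly. We recompute old answers whenever they are needed. Consider vectors defined by
$$g_j=G\Big(\sum_{i<j}c_{ji}g_i\Big),\qquad j=1,2,\dots, \tag{3}$$
where only the scalars $c_{ji}$ are kept. A direct recursion would need a free vector at every level. We avoid this by shrinking an occupied vector, using it as workspace, and restoring it. The idea comes from reversible and catalytic computation [17, 18].

**Lemma 5.** *Suppose that a method stores $0$, $U=(u_1,\dots,u_s)$ and $W=(w_1,\dots,w_s)$. Let $t_1,\dots,t_s$ be linear combinations of $g_1,\dots,g_{ps}$ with known coefficients, and let $\eta>0$. With memory $2s+1$ and at most $s(3^p-1)$ calls, a coordinate-free method can reach $U',W'$ such that*
$$\|u_i'-u_i-t_i\|\le\eta,\qquad\|w_i'-w_i\|\le\eta\qquad(1\le i\le s).$$

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Let $h_1,\dots,h_s$ be the last $s$ of the vectors $g_1,\dots,g_{ps}$. Write
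$$h_i=G\Big(a_i+\sum_{j<i}\alpha_{ij}h_j\Big),\qquad t_i=t_i'+\sum_j\beta_{ij}h_j,$$
where $a_i$ and $t_i'$ are known combinations of $g_1,\dots,g_{(p-1)s}$. Perform the following operations. Operations (a), (c) and (f) use the induction hypothesis with tolerance $\eta'$, and in (c) and (f) the roles of $U$ and $W$ are exchanged.

- (a) Add $t_i'$ to $u_i$ for all $i$.
- (b) Multiply $W$ by $\delta>0$.
- (c) Add $a_i$ to $w_i$ for all $i$.
- (d) For $j=1,\dots,s$, obtain $\hat h_j=G(w_j)$, add $\alpha_{ij}\hat h_j$ to $w_i$ for $i>j$, and add $\beta_{ij}\hat h_j$ to $u_i$ for all $i$.
- (e) For $j=s,\dots,1$, obtain $G(w_j)$ and subtract $\alpha_{ij}G(w_j)$ from $w_i$ for $i>j$.
- (f) Add $-a_i$ to $w_i$ for all $i$.
- (g) Divide $W$ by $\delta$.

The point $w_j$ is unchanged between its calls in (d) and (e). So (e) exactly undoes the effect of (d) on $W$.

Let $\omega$ be the initial value of $\max_i\|w_i\|$. After (c) we have $\|w_i-a_i\|\le\zeta:=\delta(\omega+\eta')+\eta'$. Lemma 1 gives
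$$\|\hat h_i-h_i\|\le2\zeta+2\sum_{j<i}|\alpha_{ij}|\,\|\hat h_j-h_j\|.$$
Thus the final error in $u_i$ is at most $3\eta'+K\zeta$, where $K$ is computable from the coefficients. The final error in $w_i$ is at most $\eta'+2\eta'/\delta$. Choosing first $\delta$ and then $\eta'$ small makes both at most $\eta$. The number of calls is at most $3s(3^{p-1}-1)+2s=s(3^p-1)$. ∎

Starting from $U=W=0$, we can therefore *load* any known combination of the vectors (3) to any accuracy. The list is padded with copies of $G(0)$ if its length is not a multiple of $s$. Loading $g_i\pm g_j$ and measuring norms gives $\langle g_i,g_j\rangle$ to any accuracy. The number of calls does not depend on the accuracy.

We combine this with cutting planes in a growing subspace, a device also used in [19].

**Algorithm 6.** Given $R$, $\varepsilon$ and $s$, set $\tau=\varepsilon^2/(64R)$ and $n=0$.

*Step 1.* Let $V=\operatorname{span}\{g_1,\dots,g_n\}$. Compute the coefficients of a linear map $E:\mathbb R^n\to V$ with $\frac12\|z\|\le\|Ez\|\le2\|z\|$. Start the ellipsoid method in $\mathbb R^n$ from the ball of radius $3R$ about $0$.

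*Step 2.* Let $z$ be the current center. If $\|z\|>3R$, cut with $z$ and repeat this step. Otherwise put $x=Ez$ and load a point $\hat x$ with $\|\hat x-x\|\le\varepsilon/4$. If $r(\hat x)\le\varepsilon$, output $\hat x$ and stop.

*Step 3.* Regard $g=G(x)$ as a provisional member $g_{n+1}$ of (3). Compute $d$ and $a$ with
$$|d-\operatorname{dist}(g,V)|\le\tau,\qquad\|a-E^Tg\|\le\tau .$$
If $d>2\tau$, keep $g_{n+1}$ in the list, increase $n$ by one, and go to Step 1. Otherwise cut with $a$ and go to Step 2.

**Theorem 7.** *Let $1\le s\le N$. With exact answers and exact arithmetic, Algorithm 6 is a coordinate-free method with memory $2s+1$. For every SFP as in Section 2, it finds a point with $r\le\varepsilon$ in*
$$O\big(N^6\,3^{N/s}\ln(2R/\varepsilon)\big)$$
*calls, with an absolute implied constant. In particular, it is uniformly linear with three stored points.*

*Proof.* In Step 3 we have $\|x\|\le6R$, so $\|g\|\le2\|x-x^*\|\le14R$. Each vector kept is at distance more than $\tau$ from the span of its predecessors. Hence $n\le N$, and the Gram matrix of $g_1,\dots,g_n$ has bounded entries and determinant at least $\tau^{2n}$. This gives an explicit lower bound on its least eigenvalue. So $E$, $d$ and $a$ can be computed as required from $O(N^2)$ sufficiently accurate loads.

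Whenever Step 3 is reached, $r(x)>\varepsilon/2$, and Lemma 1 gives $\langle g,x-x^*\rangle\ge\varepsilon^2/4$. For $n=0$ this implies $\|g\|\ge16\tau$, so $g$ is kept.

For $n\ge1$, define $z^*$ by $Ez^*=P_Vx^*$, so that $\|z^*\|\le2R$. If $g$ is not kept, then $\operatorname{dist}(g,V)\le3\tau$, and
$$\langle a,z-z^*\rangle\ge\langle g,x-x^*\rangle+\langle g,x^*-P_Vx^*\rangle-5R\tau\ge\frac{\varepsilon^2}4-8R\tau=\frac{\varepsilon^2}8 .$$
Since $\|a\|\le29R$, this cut satisfies the hypothesis of Lemma 4 with $\rho=\varepsilon^2/(232R)$. The cuts in Step 2 also satisfy it, because there $\langle z,z-z^*\rangle\ge R\|z\|$.

Each value of $n$ therefore lasts for $O(N^2\ln(2R/\varepsilon))$ steps. A step uses $O(N^2)$ loads. By Lemma 5, a load involving at most $N+1$ vectors costs at most $s\,3^{N/s+1}$ calls. Summing over $n\le N$ gives the bound. ∎

**Remark 8.** No error bound or interior point is assumed. However, the algorithm depends on very accurate cancellations and is not proposed for numerical use. Section 5 shows that sensitivity to errors is unavoidable.

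## 4. The Relaxed Algorithm and Its Memory Threshold

We now suppose that only halfspaces are available. A call at $x$ either *accepts* $x$ or returns a unit vector $g$ with
$$\langle g,x-z\rangle\ge\varepsilon\qquad\text{for all }z\in\Gamma. \tag{4}$$
The goal is to reach an accepted point.

The relaxations $C_k$ and $A^{-1}Q_k$ of [3, 5] give such answers: accept $x$ if both sets are within distance $\varepsilon$ of it, and otherwise return the outer normal of one that is not. In this section any vector satisfying (4) is allowed, and repeated calls at one point may receive different answers.

**Algorithm 9.** Let $N\ge2$. Start with $z=0$, $B=(R+\varepsilon)^2I$ and $V=\{0\}$. Call at $z$, and stop if $z$ is accepted. Otherwise apply (2) in $\mathbb R^N$ and replace $V$ by $V+\mathbb Rg$. If now $V=\mathbb R^N$, replace $V$ by the span of $N-1$ orthonormal eigenvectors of the new $B$. Store $z$ and the points $z+e_i$, where $(e_i)$ is an orthonormal basis of $V$, and repeat.

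**Theorem 10.** *Let $N\ge2$, and allow arbitrary answers satisfying (4).*

*(i) For every $1\le m\le N-1$, the least worst-case number of rejected calls among methods with memory $m$ is exactly $\lfloor R^2/\varepsilon^2\rfloor$.*

*(ii) Algorithm 9 is coordinate-free, has memory $N$, and makes at most $2N(N+1)\ln(1+R/\varepsilon)$ rejected calls.*

*Proof.* (i) The classical relaxation step $x^{k+1}=x^k-\varepsilon g^k$ has memory $1$. By (4), each step reduces $\|x^k-x^*\|^2$ by at least $\varepsilon^2$. This gives the upper bound.

For the lower bound we adapt the orthogonal answers of [6]. Let $\Gamma=\{x^*\}$ with $\|x^*\|=R$. Put $p=P_{S_k}x^*$ and $d_k=\|x^*-p\|$, and suppose $d_k\ge\varepsilon$. The orthogonal complement of the direction space of $S_k$ has dimension at least $2$ and contains $p-x^*$. It therefore contains a unit vector $g$ with $\langle g,p-x^*\rangle=\varepsilon$. This vector satisfies (4) at every point of $S_k$, and
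$$d_{k+1}^2\ge\operatorname{dist}(x^*,S_k+\mathbb Rg)^2=d_k^2-\varepsilon^2 .$$
Since $d_0=R$, the first $\lfloor R^2/\varepsilon^2\rfloor$ calls can all be rejected.

(ii) We claim that $B$ always maps $V$ into itself and is a multiple of the identity on $V^\perp$. If this holds for $V$, it holds for $V'=V+\mathbb Rg$. Then $Bg\in V'$, so by (2) it holds for $B^+$ and $V'$, and $z^+\in z+V'$. It also holds after the reduction to $N-1$ eigenvectors, since the complement is then an eigenline.

Thus $B$ is described by its matrix in the basis $(e_i)$ and one further scalar. The update needs only the inner products $\langle g,e_i\rangle$, and the at most $N$ new points lie in $S_k+\mathbb Rg$. Lemma 4 with $\rho=\varepsilon$ bounds the number of cuts. ∎

**Remark 11.** In particular, memory $2$ permits uniform linear convergence with arbitrary halfspaces in the plane, and in no higher dimension.

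## 5. Nearly Exact Projections and the Main Lower Bound

The answers in Theorem 10(i) are far from those of an exact projection. We now show that arbitrarily small errors are enough to defeat limited memory.

It suffices to consider linear equations, so let $C=\mathbb R^N$ and $Q=\{Ax^*\}$. An answer at $x$ is *$\gamma$-accurate* if
$$g=A^Tv\quad\text{with}\quad\|v-(I-P_Q)Ax\|\le\gamma\,r(x). \tag{5}$$
As in worst-case rounding error analysis, the errors are bounded but otherwise arbitrary. They may depend on the stored points. All scalars and all linear combinations remain exact.

**Theorem 12.** *Let $m\ge1$.*

*(i) Let $\kappa\ge e^4$, $0<\gamma\le1/\kappa$ and*
$$N\ge3(m+1)\ln^2\kappa\,\ln(1/\gamma).$$
*There are a diagonal matrix $A$ with diagonal entries in $[1/\kappa,1]$ and a point $x^*$ with $\|x^*\|=R$ with the following property. For every method with memory $m$, one can choose $\gamma$-accurate answers so that*
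$$\|x-x^*\|\ge R\,e^{-410k/\kappa}\qquad\text{for all }k\ge0\text{ and }x\in S_k. \tag{6}$$
*In particular, reaching $r\le R/(2\kappa)$ takes at least $\kappa/600$ calls.*

*(ii) Fix $0<\gamma\le1/2$ and $N$ with $L=\lfloor N/(m+1)\rfloor\ge2$. For all sufficiently small $\varepsilon/R$, there is a linear system as in Section 2 on which $\gamma$-accurate answers can force every method with memory $m$ to make at least $c\,(\ln(R/\varepsilon))^L$ calls before $r\le\varepsilon$. Here $c>0$ depends only on $L$ and $\gamma$.*

The proof has two parts. The first shows that the spreading of eigenvalues found by Greenbaum [14] for conjugate gradients can be imposed on every method with limited memory.

**Lemma 13.** *Let $\lambda_0,\dots,\lambda_{L-1}\in(0,1]$ and $N\ge(m+1)L$. Let $\nu=\sum_l\nu_l$ be a probability measure, where each $\nu_l\ne0$ has a bounded density on $I_l=[e^{-\gamma}\lambda_l,\lambda_l]$. Suppose that, for some $\beta\ge0$,*
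$$\int\ln|1-ht|\,d\nu(t)\ge-\beta\qquad\text{for all }h>0. \tag{7}$$
*Then there are a diagonal $A$ whose diagonal entries are among the $\sqrt{\lambda_l}$, and a point $x^*$ of norm $R$, with the following property. Every method with memory $m$ can be given $\gamma$-accurate answers for which $\operatorname{dist}(x^*,S_k)\ge Re^{-\beta k}$ for all $k$.*

*Proof.* By scaling, assume $R=1$. Split $\mathbb R^N$ into orthogonal coordinate subspaces $E_0,\dots,E_{L-1}$, each of dimension at least $m+1$. Let $A=\sqrt{\lambda_l}\,I$ on $E_l$. Choose $x^*=\sum_lx_l^*$ with $x_l^*\in E_l$ and $\|x_l^*\|^2=\nu_l(I_l)$.

We maintain the following description of $S_k$. There is a set $\mathcal P_k$, the affine hull of at most $m$ real polynomials $p$ with $\deg p\le k$ and $p(0)=1$. For each $l$ there is a linear isometry $U_l$ from $\operatorname{span}\mathcal P_k$, with the norm of $L^2(\nu_l)$, into $E_l$. These satisfy
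$$S_k-x^*=\Big\{\sum_lU_lp:\ p\in\mathcal P_k\Big\}. \tag{8}$$
For $k=0$, take $\mathcal P_0=\{1\}$ and $U_l1=-x_l^*$.

Suppose that the call is made at the point corresponding to $p\in\mathcal P_k$, and put $q(t)=tp(t)$. The span of $\mathcal P_k$ and $q$ has dimension at most $m+1\le\dim E_l$. So each $U_l$ extends isometrically to this span. We answer
$$g=\sum_lU_lq=A^Tv,\qquad v=\sum_l\lambda_l^{-1/2}U_lq .$$
The exact residual is $\sum_l\lambda_l^{1/2}U_lp$. Since $|t-\lambda_l|\le\gamma\lambda_l$ on $I_l$, its squared distance from $v$ is
$$\sum_l\lambda_l^{-1}\int(t-\lambda_l)^2p^2\,d\nu_l\le\gamma^2\sum_l\lambda_l\int p^2\,d\nu_l=\gamma^2r(x^k)^2 .$$
Thus the answer is $\gamma$-accurate.

Each newly stored point corresponds to a polynomial in $\mathcal P_k+\mathbb Rq$. Such a polynomial has degree at most $k+1$ and value $1$ at $0$. Let $\mathcal P_{k+1}$ be the affine hull of these at most $m$ polynomials, and restrict each $U_l$ to their span. This restores (8). The restriction frees the dimension of $E_l$ needed for the next call.

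By (8), every $x\in S_k$ satisfies $\|x-x^*\|^2=\int p^2d\nu$ for some $p(t)=\prod_{j=1}^k(1-h_jt)$ with $h_j\in\mathbb C$. For $t>0$ we have $|1-h_jt|\ge|1-t\operatorname{Re}h_j|$, and the right side is at least $1$ if $\operatorname{Re}h_j\le0$. Jensen's inequality and (7) now give
$$\|x-x^*\|\ge\exp\int\ln|p|\,d\nu\ge e^{-\beta k}.\qquad∎$$

The second part constructs the measures. Geometrically placed intervals and a weighted logarithmic average were used in [15]. Part (i) below obtains the optimal power of the condition number.

**Lemma 14.** *Let $0<\gamma\le1/2$, $b=\ln(1/\gamma)$ and $\lambda_l=e^{-l\sigma}$. A measure as in Lemma 13 exists in each of the following cases.*

*(i) $\kappa\ge e^4$, $\gamma\le1/\kappa$, $\sigma=1/(b\ln\kappa)$, $L=\lfloor2\sigma^{-1}\ln\kappa\rfloor+1$ and $\beta=410/\kappa$.*

*(ii) $L\ge2$, $\omega:=(\sigma/2-2)/(b+5)\ge1$ and $\beta=(b+5)\omega^{1-L}$.*

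*Proof.* Let $\vartheta$ be uniform on $[0,\gamma]$. For $l\in\mathbb Z$, let $\pi_l$ be the law of $\lambda_le^{-\vartheta}$. Put $\psi(u)=\ln|1-e^u|$. From $|1-e^u|=e^{u_+}(1-e^{-|u|})$ we get
$$\psi(u)\ge u_+-1-\ln_+(1/|u|). \tag{9}$$

(i) Put $\eta=1/\ln\kappa\le1/4$ and $\alpha=\frac12-\eta$. Then $b\ge4$, $\sigma b=\eta$ and $\gamma\le b^{-2}\le\sigma\le1/16$. Fix $h>0$, and write
$$u_l=\ln h-\vartheta-l\sigma,\qquad d=\min_{l\in\mathbb Z}|u_l| .$$
Since $\gamma\le\sigma$, we have $\Pr(d\le x)\le2x/\gamma$. Hence
$$\mathbb E\ln(1/d)\le b+1+\ln2 . \tag{10}$$
We shall also use the elementary bound $|\sigma\sum_lf(u_l)-\int f|\le\sigma\operatorname{Var}f$, valid for continuous integrable $f$ with total variation $\operatorname{Var}f$.

*An infinite family of intervals.* Let $d\mu_l=\sigma t^{-\alpha}d\pi_l$ and $\varphi(u)=e^{-\alpha u}\psi(u)$. We claim that
$$\sum_{l\in\mathbb Z}\int\ln|1-ht|\,d\mu_l=h^\alpha\,\mathbb E\Big[\sigma\sum_{l\in\mathbb Z}\varphi(u_l)\Big]\ge0 . \tag{11}$$
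The equality is a change of variables. A classical Mellin integral gives
$$\int_{\mathbb R}\varphi=\int_0^\infty t^{-1-\alpha}\ln|1-t|\,dt=\frac\pi\alpha\cot\pi\alpha\ge2\pi^2\eta .$$

On $(-\infty,0)$, the function $\varphi(u)=-\sum_{j\ge1}e^{(j-\alpha)u}/j$ decreases from $0$ to $-\infty$. On $(0,\infty)$, its derivative has the sign of the decreasing function $e^u/(e^u-1)-\alpha\ln(e^u-1)$. So there $\varphi$ rises from $-\infty$ to a maximum of at most $1/(e\alpha)<2$ and then falls to $0$.

Put $D=2\ln(2/d)$. Then $\varphi(u)\ge-D$ for $|u|\ge d$. Thus $\max(\varphi,-D)$ agrees with $\varphi$ at every $u_l$, has integral at least $\int\varphi$, and has variation at most $2D+4$. By (10),
$$\mathbb E\Big[\sigma\sum_l\varphi(u_l)\Big]\ge2\pi^2\eta-\sigma(4b+14)\ge(2\pi^2-8)\eta>0 .$$
This proves (11).

*The intervals above $1$.* For $l=-j<0$, the measure $\mu_l$ lives on $[e^{(j-1)\sigma},e^{j\sigma}]$ and has mass at most $\sigma e^{-\alpha(j-1)\sigma}$. On this interval $\ln|1-ht|\le\ln_+h+j\sigma$. Since $\sigma/(1-e^{-\alpha\sigma})\le\sigma+1/\alpha\le5$, summing over $j$ gives
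$$\sum_{l<0}\int\ln|1-ht|\,d\mu_l\le5\ln_+h+25 . \tag{12}$$

To compensate for removing these intervals, let $\mu'$ be the average of $\pi_0,\dots,\pi_{n-1}$, where $n=\lceil1/\sigma\rceil\le L$. On its support, $\ln t\ge-2$. The function $\ln_+(1/|u|)$, truncated at height $\ln(1/d)$, has integral at most $2$ and variation $2\ln(1/d)$. So (9) and (10) yield
$$\int\ln|1-ht|\,d\mu'\ge\ln_+h-3-\mathbb E\Big[\sigma\sum_l\ln_+\frac1{|u_l|}\Big]\ge\ln_+h-5-2\sigma(b+2)\ge\ln_+h-6 . \tag{13}$$

*The finite measure.* Set $\mu=\sum_{l=0}^{L-1}\mu_l+5\mu'$. If $ht\ge2$ throughout its support, then $\int\ln|1-ht|\,d\mu\ge0$. Otherwise $ht<2$ on every $I_l$ with $l\ge L$, so those terms of (11) are nonpositive. In that case (11)–(13) give $\int\ln|1-ht|\,d\mu\ge-55$.

Since $e^{\alpha\sigma}-1\le\sigma$ and $L\sigma>2\ln\kappa$, the mass of $\mu$ is at least
$$5+\sigma\sum_{l=0}^{L-1}e^{\alpha l\sigma}\ge e^{\alpha L\sigma}\ge\kappa^{2\alpha}=\kappa/e^2 .$$
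Normalizing $\mu$ gives (7), because $55e^2<410$.

(ii) Let $\mu=\sum_{l=0}^{L-1}\omega^l\pi_l$. Given $h>0$, choose an integer $j$ with $|\ln h-j\sigma|\le\sigma/2$. By (9) and the bound $\psi(u)\ge-2e^u$ for $u\le-1$,
$$\int\ln|1-ht|\,d\pi_l\ge\begin{cases}\sigma/2-2,&l<j,\\-(b+3),&l=j,\\-2e^{-(l-j)\sigma/2},&l>j.\end{cases}$$
Since $\omega e^{-\sigma/2}\le1/2$, the indices $l\ge j$ contribute at least $-(b+5)\omega^j$ to $\int\ln|1-ht|\,d\mu$.

If $1\le j\le L-1$, the index $j-1$ contributes at least $(b+5)\omega^j$, so the integral is nonnegative. If $j\ge L$, every term is positive. If $j\le0$, the integral is at least $-(b+5)$. The mass of $\mu$ is at least $\omega^{L-1}$, so normalizing gives (7). ∎

*Proof of Theorem 12.* (i) In Lemma 14(i) we have $L\le3b\ln^2\kappa$ and $\lambda_{L-1}\ge\kappa^{-2}$. So Lemma 13 applies and gives (6). The last assertion follows from $r(x)\ge\|x-x^*\|/\kappa$ and $(\ln2)/410>1/600$.

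(ii) Put $\kappa=(R/\varepsilon)^{1/2}$ and $\sigma=2\ln\kappa/(L-1)$. For small $\varepsilon/R$, Lemmas 13 and 14(ii) apply and give $r(x)\ge(R/\kappa)e^{-\beta k}$ on $S_k$. Hence $r(x)\le\varepsilon=R/\kappa^2$ requires
$$k\ge\frac{\ln\kappa}{\beta}=\frac{\omega^{L-1}\ln\kappa}{b+5}.$$
For fixed $L$ and $\gamma$, the number $\omega$ grows in proportion to $\ln\kappa$. This proves the claim. ∎

**Remark 15.** Theorem 12 can be compared with two upper bounds.

(1) *Two points attain the rate (6), up to the constant in the exponent.* Use the recurrence of [5] with Nesterov's constant parameters [20]:
$$y^k=x^k+\frac{\kappa-1}{\kappa+1}(x^k-x^{k-1}),\qquad x^{k+1}=y^k-g^k,$$
where $g^k$ is the answer at $y^k$. The exact iteration matrix consists of bounded $2\times2$ blocks with spectral radius at most $1-1/\kappa$. Its $k$th power therefore has norm $O((k+1)(1-1/\kappa)^k)$. The errors perturb each step by at most $3\gamma$ times the norm of $(x^k-x^*,x^{k-1}-x^*)$. If $\gamma\kappa^2$ is below a small absolute constant, variation of constants gives $\|x^k-x^*\|=O(\kappa Re^{-k/(2\kappa)})$.

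(2) *With $N$ points the condition number disappears.* If $\gamma\le1/2$ and $r(x)>\varepsilon$, then (5) gives
$$\Big\langle \frac g{\|g\|},x-x^*\Big\rangle\ge\frac{1-\gamma}{1+\gamma}\,r(x)\ge\frac\varepsilon3 .$$
So Algorithm 9 solves the same systems in $O(N^2\ln(2R/\varepsilon))$ calls.

For example, take $\gamma=\kappa^{-10}$, $\varepsilon=R/(2\kappa)$ and the least $N$ allowed in Theorem 12(i). Memory $N$ then needs $O(N^3)$ calls. Memory $m$ needs $\exp(\Omega((N/m)^{1/3}))$ calls as $N/m\to\infty$.

**Remark 16.** The lower bound extends in two directions.

(1) The proof of Lemma 13 is unchanged if the method may also request products $A^TAu$, with the same relative accuracy, for $u$ in the direction space of $S_k$. The polynomial $p$ then has $p(0)=0$. This covers linear conjugate gradients with any reorthogonalization or deflation scheme that uses only previously generated vectors and fits in the memory.

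(2) The answers can often be read as *exact* subgradients of the kind used in [5]. Suppose that any two distinct points among the first $K$ calls in Theorem 12(i) satisfy $\|x^j-x^k\|\ge2\gamma\kappa\,r(x^k)$. With $f=r^2/2$, define
$$c(x)=\max\Big\{f(x),\ \max_{k<K}\big[f(x^k)+\langle g^k,x-x^k\rangle\big]\Big\}.$$
By (5),
$$f(x)-f(x^k)-\langle g^k,x-x^k\rangle\ge\tfrac12\|A(x-x^k)\|^2-\gamma r(x^k)\|A(x-x^k)\| .$$
The right side is nonnegative at $x^*$ and at every $x^j$. Hence $\{c\le0\}=\{x^*\}$, $c(x^k)=f(x^k)$ and $g^k\in\partial c(x^k)$. So for a deterministic method that sees only values and subgradients and always keeps this separation, (6) holds for $k\le K$ with exact data. The convex function $c$ then depends on the method and on $K$.

## 6. Concluding Remarks

The memory needed for uniform linear convergence depends sharply on the quality of the projections. Three points suffice when they are exact. Exactly $N$ are needed with arbitrary halfspaces. For linear equations with a fixed worst-case relative error of at most $1/2$, the number lies between $N/2-1$ and $N$. Under the hypotheses of Theorem 12(i), a longer history cannot improve the order of the rate that two points give.

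The lower bounds apply to the methods of Definition 2. They do not cover methods that introduce other directions through coordinates, random vectors or an external preconditioner. They also use worst-case errors, and do not assert that a particular floating-point implementation meets them.

We have not determined whether the factor $3^{N/s}$ in Theorem 7 is necessary, or whether the separation assumption in Remark 16(2) can be removed.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[3] Q. Yang, "The relaxed CQ algorithm solving the split feasibility problem," *Inverse Problems*, vol. 20, pp. 1261–1266, 2004.

[4] G. López, V. Martín-Márquez, F. Wang, and H.-K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms," *Inverse Problems*, vol. 28, 085004, 2012.

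[5] B. Qu and B. Liu, "The split feasibility problem and its solution algorithm," *Mathematical Problems in Engineering*, 2018.

[6] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[7] B. Woodworth and N. Srebro, "Open problem: The oracle complexity of convex optimization with limited memory," *COLT*, 2019.

[8] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," arXiv:2203.15260, 2022.

[9] M. Menart, A. Nikolov, and O. Shamir, "Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory," arXiv:2607.24827, 2026.

[10] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," *FOCS*, 2024.

[11] J. Yu and M. Blanchard, "Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems," arXiv:2611.29320, 2026.

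[12] M. Blanchard, J. Zhang, and P. Jaillet, "Memory-constrained algorithms for convex optimization via recursive cutting-planes," *NeurIPS*, 2023.

[13] I. Kuruzov, I. Dorofeev, and A. Gasnikov, "Forgetting matters: When subspace optimization accelerates without the strong convexity parameter," arXiv:2611.00727, 2026.

[14] A. Greenbaum, "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences," *Linear Algebra and Its Applications*, vol. 113, pp. 7–63, 1989.

[15] C. Musco, C. Musco, and A. Sidford, "Stability of the Lanczos method for matrix function approximation," *SODA*, 2018.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[17] M. Ben-Or and R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM Journal on Computing*, vol. 21, pp. 54–58, 1992.

[18] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, "Computing with a full memory: Catalytic space," *STOC*, 2014.

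[19] E. Gladin, "Dimension-adaptive accuracy certificates for convex optimization," arXiv:2610.11448, 2026.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
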